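# THE RATE OF CONVERGENCE OF THE (1,∞)-SCALED NEWTON ITERATION FOR THE POLAR DECOMPOSITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Newton's iteration for the unitary polar factor of a nonsingular $n\times n$ matrix $A$ is commonly accelerated by Higham's parameters, which are formed from 1- and ∞-norms. It is shown that in exact arithmetic this iteration attains a 2-norm error $\varepsilon\le 1/4$ within
$$\log_2\log_2(2\kappa_2(A))+\log_2\log_2(1/\varepsilon)+O(n^{1/8}\log^c n)$$
steps, where $c$ is an absolute constant.

The exponent $1/8$ is best possible. For every $\delta>0$ and all sufficiently large $n$ there is a real matrix of condition number 2 for which the error remains at least 1 for $n^{1/8-\delta}$ steps. The term in $n$ falls to $O(n^\delta)$, for every $\delta>0$, if $A$ is Hermitian or if the geometric mean of the two norms is replaced by their arithmetic mean.

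**Key words.** polar decomposition, Newton's method, acceleration parameters, worst-case convergence

**AMS subject classifications.** 65F60, 65F35, 15A60

## 1. Introduction.

A nonsingular matrix $A\in\mathbb C^{n\times n}$ has a unique polar decomposition $A=UH$, with $U$ unitary and $H$ Hermitian positive definite. Higham [4] proposed computing $U$ by the iteration
$$X_0=A,\qquad X_{k+1}=\tfrac12\left(\gamma_kX_k+\gamma_k^{-1}X_k^{-*}\right). \tag{1.1}$$
He proved quadratic convergence for $\gamma_k=1$ [4, Thm. 3.1], and gave an error bound for the optimal parameters $\gamma_k=(\sigma_1(X_k)\sigma_n(X_k))^{-1/2}$. Since these are expensive, his Algorithm Polar uses
$$\gamma_k=\left(\frac{\|X_k^{-1}\|_1\|X_k^{-1}\|_\infty}{\|X_k\|_1\|X_k\|_\infty}\right)^{1/4}. \tag{1.2}$$
This choice has become standard [5, Chap. 8]. The bound given for it in [4, (3.16)] is
$$\|X_{k+1}-U\|_2\le\|X_{k+1}+U\|_2\left(\frac{\sqrt n\,\kappa_2(A)^{1/2^{k+1}}-1}{\sqrt n\,\kappa_2(A)^{1/2^{k+1}}+1}\right)^2. \tag{1.3}$$
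The right-hand side does not tend to zero, so (1.3) says nothing about when the quadratic phase begins.

Much is now known about other parameters. Kenney and Laub [6] analysed the optimal ones and proved finite termination. Dubrulle [2] proved optimality and monotonicity properties of the Frobenius norm analogue of (1.2). Byers and Xu [1] generate the parameters by a scalar recurrence from initial bounds on the singular values, and need at most nine steps for condition numbers up to $10^{16}$ and a tolerance of about $10^{-16}$. Higher order rational iterations are developed in [8]. The effect of rounding errors on (1.1), including the choice (1.2), is treated in [1], [7], [9]. We know of no determination of the worst-case number of steps for (1.2), and it is the purpose of this paper to give one.

In § 2 we reduce the problem to that of bounding runs of steps which make little progress. An elementary argument then bounds the dimension-dependent part of the iteration count by $O(\sqrt n\log n)$. In § 3 we lower this to $n^{1/8+o(1)}$, and to $n^{o(1)}$ for parameters formed from a single norm that is within a factor $\sqrt n$ of the 2-norm (Theorem 3.4). In § 4 we construct well-conditioned matrices for which (1.2) needs $n^{1/8-o(1)}$ steps (Theorem 4.2). On these matrices the unaccelerated iteration needs a number of steps independent of $n$. Some consequences are drawn in § 5. Exact arithmetic is assumed throughout, and $n\ge2$.

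## 2. Properties of the accelerated iteration.

**2.1. A single step.** Let $\|\cdot\|$ and $\|\cdot\|'$ be norms on $\mathbb C^{n\times n}$ such that, for some $N\ge2$ and all $X$,
$$N^{-1}\|X\|_2\le\|X\|,\ \|X\|'\le N\|X\|_2. \tag{2.1}$$
We study (1.1) with
$$\gamma_k^2=\frac{\nu(X_k^{-*})}{\nu(X_k)},\qquad \nu(X)=(\|X\|\,\|X\|')^{1/2}. \tag{2.2}$$
The 1- and ∞-norms give (1.2), and satisfy (2.1) whenever $N\ge\sqrt n$.

Each step preserves the singular vectors and maps a singular value $\sigma$ to $\frac12(\gamma_k\sigma+(\gamma_k\sigma)^{-1})$. Write $\sigma_1\ge\dots\ge\sigma_n$ for the singular values of $X_k$, and put
$$\kappa_k=\sigma_1/\sigma_n,\qquad h_k=\min\{1,\ (\gamma_k\sigma_n)^{-2},\ (\gamma_k\sigma_1)^2\}.$$

**LEMMA 2.1.** *For the iteration (1.1), (2.2),*

(i) $\kappa_{k+1}-1\le\|X_{k+1}-U\|_2$;

(ii) $\kappa_{k+1}-1\le(\kappa_k-1)/(1+h_k)$;

(iii) $\kappa_{k+1}\le N\kappa_k^{1/2}$;

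(iv) $\|X_{k+1}-U\|_2\le3N^4(\kappa_k-1)^2$ *if* $\kappa_k-1\le1/(2N^2)$.

*Proof.* The singular values of $X_{k+1}$ are at least 1, which gives (i).

If the numbers $\gamma_k\sigma_i$ all lie on one side of 1, direct calculation gives $\kappa_{k+1}=(\kappa_k+h_k/\kappa_k)/(1+h_k)$. Otherwise they lie in $[1/\kappa_k,\kappa_k]$, and the same expression, with $h_k=1$, is an upper bound. This gives (ii).

By (2.1), $\gamma_k^2\sigma_1\sigma_n\in[N^{-2},N^2]$. Hence $(\gamma_k\sigma_i)^{\pm1}\le N\kappa_k^{1/2}$, which gives (iii).

For (iv) we may assume $\sigma_n=1$, because $X_{k+1}$ is unchanged when $X_k$ is multiplied by a positive scalar. Put $t=N^2(\kappa_k-1)\le\frac12$. In both norms, $X_k$ and $X_k^{-*}$ are within relative distance $t$ of $U$. Hence $|\log\gamma_k|\le\operatorname{artanh}t\le1.1t$, and $|\log(\gamma_k\sigma_i)|\le2t$. It follows that $\|X_{k+1}-U\|_2\le\cosh(2t)-1\le3t^2$. □

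**2.2. Slow steps.** Given $\eta\in(0,1)$, call step $k$ *slow* if $h_k\le\eta$.

**LEMMA 2.2.** *Suppose that no $m$ consecutive steps are all slow. Then*
$$\|X_k-U\|_2\le2^{-2^{k-k_0}}\qquad(k>k_0) \tag{2.3}$$
*for an integer $k_0\le\log_2\log_2(2\kappa_2(A))+Cm\eta^{-1}\log N$, where $C$ is an absolute constant.*

*Proof.* By (iii), $\kappa_k\le N^2\kappa_0^{1/2^k}$; this is the argument behind (1.3). Thus $\kappa_k\le2N^2$ after $\lceil\log_2\log_2(2\kappa_0)\rceil$ steps. By (ii), each further group of $m$ steps divides $\kappa_k-1$ by at least $1+\eta\ge2^\eta$. After $\lceil\eta^{-1}\log_2(12N^6)\rceil$ groups we reach an index $k_0$ with $\kappa_{k_0}-1\le1/(6N^4)$. By (i) and (iv), the numbers $e_k=3N^4\|X_k-U\|_2$ then satisfy $e_{k_0+1}\le\frac14$ and $e_{k+1}\le e_k^2$ for $k>k_0$. □

The parameter (1.2) is within a factor $n^{1/4}$ of the optimal one [4, § 3.4], so $h_k\ge n^{-1/2}$. Lemma 2.2 therefore gives the term $O(\sqrt n\log n)$ mentioned in § 1. To do better we must show that very slow steps cannot persist.

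## 3. Bounding the number of iterations.

**3.1. A run of slow steps.** Fix $\omega\in(0,1)$, and let $N$ be sufficiently large in terms of $\omega$. Consider $m$ consecutive slow steps, renumbered $0,\dots,m-1$, where
$$4m\eta\le N^{-\omega}. \tag{3.1}$$
Let $\kappa$ be the condition number of the first iterate $X_0$ of the run, and put
$$P_0=X_0/\|X_0\|_2,\qquad Q_0=X_0^{-*}/\|X_0^{-*}\|_2=\kappa^{-1}P_0^{-*}.$$
We define matrices $P_k,Q_k$ which are positive multiples of $X_k,X_k^{-*}$, in one order or the other.

By (2.2), $X_{k+1}$ is a positive multiple of $P_k/\nu(P_k)+Q_k/\nu(Q_k)$. Since the step is slow, every singular value of one of these summands is at most $\eta$ times the corresponding singular value of the other. If the second summand is the small one, we speak of a *P-step* and set
$$P_{k+1}=P_k+g_kQ_k,\qquad Q_{k+1}=\kappa^{-1}P_{k+1}^{-*},\qquad g_k=\nu(P_k)/\nu(Q_k). \tag{3.2}$$
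Otherwise we have a *Q-step*, defined by interchanging $P$ and $Q$.

Let $u,v$ denote corresponding singular values of $P_k,Q_k$, so that $uv=1/\kappa$, and put $t_k=\kappa g_k$. A P-step produces the singular values
$$u_+=u+g_kv=u(1+t_kv^2),\qquad v_+=\frac{v}{1+t_kv^2},\qquad\text{with } t_kv^2\le\eta. \tag{3.3}$$
A Q-step is symmetric. As $(1+\eta)^m<2$, we have throughout the run
$$\tfrac12\le\|P_k\|_2,\ \|Q_k\|_2\le2,\qquad \frac1{4N^2}\le g_k\le t_k\le4\eta. \tag{3.4}$$

**3.2. Steady intervals.** An *interval* is a set of consecutive indices in $\{0,\dots,m-1\}$. Call an interval $J$ *steady* for a norm $\|\cdot\|$ if
$$\|P_k-P_l\|,\ \|Q_k-Q_l\|\le\tfrac1{10}\max\{\|P_l\|,\|Q_l\|\}\qquad(k,l\in J).$$
The matrices hardly move in the 2-norm, but in another norm they may undergo large relative changes. The next lemma limits this effect. Its proof borrows the notion of the central index of a power series from Wiman–Valiron theory [3].

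**LEMMA 3.1.** *There is a constant $c=c(\omega)$ such that, for any norm satisfying (2.1), every interval $I$ contains a steady interval $J$ with $|J|\ge|I|/(\log N)^c$.*

*Proof.* Let $r=\lceil3/\omega\rceil$, let $M\ge2$ be a constant to be chosen in terms of $\omega$, and put $\theta=MN^{-\omega}$. Call step $k$ interior to $I$ if $k,k+1\in I$. Let $\alpha$ be $M$ times the sum of the $t_k$ over the interior P-steps, and let $\beta$ be the same quantity for the Q-steps. By (3.1) and (3.4), $\alpha,\beta\le\theta$. With $0^0=1$, define for $i\ge0$
$$q_i(k)=\alpha^iQ_k(Q_k^*Q_k)^i,\qquad p_i(k)=\beta^iP_k(P_k^*P_k)^i,$$
and let $\Lambda_k$ be the largest of the norms of these matrices. For $i\ge r$ the norms are at most $2N(4\theta)^i<1/(2N)$, whereas for $i=0$ they are at least $1/(2N)$.

The *Q-depth* of $I$ is the largest $i$ such that $\|q_i(k)\|=\max_l\|q_l(k)\|$ for some $k\in I$. The *P-depth* is defined likewise. Both are less than $r$. Passing to a subinterval multiplies $q_i(k)$ by $\rho^i$ for some $\rho\in[0,1]$, and similarly for $p_i(k)$. Hence neither depth can increase on a subinterval.

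Consider an interior P-step, and put $s=t_k/\alpha\le1/M$. We claim that for $i\le r$
$$
\begin{aligned}
q_i(k+1)-q_i(k)&=-(2i+1)s\,q_{i+1}(k)+O(s^2\Lambda_k),\\
p_i(k+1)-p_i(k)&=O(\theta s\Lambda_k),
\end{aligned}\tag{3.5}
$$
where the errors are measured in $\|\cdot\|$ and the constants depend only on $r$.

Indeed, by (3.3) the first difference equals $\sum_{l\ge1}\binom{-2i-1}{l}s^lq_{i+l}(k)$. For the second, expand $\beta^i(u+g_kv)^{2i+1}$ and use $uv=1/\kappa$. Apart from its binomial coefficient, the term containing $g_k^l$ gives the matrix
$$(\beta g_k/\kappa)^l\,p_{i-l}(k)\quad(1\le l\le i),\qquad \frac{\beta^ig_k^l}{\kappa^{2i+1-l}\alpha^{l-i-1}}\,q_{l-i-1}(k)\quad(i<l\le2i+1).$$
Each scalar factor is at most $\theta s$, since $g_k\le\alpha s$. This proves (3.5), and symmetric formulae hold for Q-steps.

The numbers $s$ sum to at most $2/M$ over all interior steps. Let $k_*$ be the first index of $I$, and put $\Lambda=\Lambda_{k_*}$. By (3.5), $\Lambda_k=\Lambda(1+O(1/M))$ on $I$, and each $p_i,q_i$ with $i\le r$ varies by $O(\Lambda/M)$ on $I$. Take $M$ so large that these variations are at most $\Lambda/20$. If $\Lambda$ is attained by $p_0(k_*)$ or $q_0(k_*)$, then $I$ itself is steady.

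Otherwise we may suppose, by symmetry, that $\Lambda=\|q_j(k_*)\|$ with $j\ge1$. Then $\alpha>0$ and the Q-depth is at least $j$. Let $\tau_k$ be the sum of the numbers $s$ over the interior P-steps preceding $k$. Summing (3.5) and its counterpart for Q-steps gives
$$q_{j-1}(k)-q_{j-1}(l)=-(2j-1)(\tau_k-\tau_l)q_j(k_*)+O\big((|\tau_k-\tau_l|+\theta)\Lambda/M\big).$$
For large $M$ this matrix has norm at least $\frac12\Lambda|\tau_k-\tau_l|-\theta\Lambda$. Choose $l\in I$ to minimise $\|q_{j-1}(l)\|$. Then
$$\|q_{j-1}(k)\|\ge\tfrac18\Lambda|\tau_k-\tau_l|\qquad\text{if }|\tau_k-\tau_l|\ge4\theta. \tag{3.6}$$

The sequence $\tau_k$ is nondecreasing and lies in $[0,1]$. We can therefore divide $I$ into $O(M\log N)$ intervals of the following two kinds.

(a) On one interval, $|\tau_k-\tau_l|<4\theta$. Passing to it multiplies $\alpha$ by at most $8M\theta\le N^{-\omega/2}$.

(b) On each other interval, $\tau_k-\tau_l$ has constant sign and $d\le|\tau_k-\tau_l|<d(1+1/(32M))$ for some $d\ge4\theta$. Passing to it multiplies $\alpha$ by some $\rho\le d/32$. If $\rho>0$, then (3.6) gives, for all $i\ge j$,
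$$\rho^i\|q_i(k)\|\le2\rho^j\Lambda<\rho^{j-1}\|q_{j-1}(k)\|.$$
Thus the Q-depth falls below $j$. It also does so if $\rho=0$.

Replace $I$ by the longest of these intervals, and repeat. Case (b) can occur at most $2r$ times in all. Case (a) can occur only $O(1/\omega)$ times, because $\alpha$ and $\beta$ never increase and, by (3.4), their nonzero values lie in $[1/(4N^2),1]$. We therefore reach a steady interval after a number of repetitions bounded in terms of $\omega$. □

**3.3. The length of a steady interval.** Let $J$ be steady for both norms. At a P-step,
$$\|P_k\|\,\|P_k\|'=g_k^2\|Q_k\|\,\|Q_k\|', \tag{3.7}$$
so in at least one of the two norms
$$\|P_k\|\le g_k\|Q_k\|. \tag{3.8}$$
Call a norm *Q-heavy* if (3.8) holds in that norm at some P-step $k\in J$. Define *P-heavy* symmetrically.

Take a Q-heavy norm and such an index $k$, and put $a=\|Q_k\|$. Since $g_k\le1/10$, steadiness gives
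$$\|Q_l-Q_k\|\le a/10,\qquad\|P_l\|\le a/5\qquad(l\in J). \tag{3.9}$$
In particular, no norm is both P-heavy and Q-heavy. Moreover, if $i,l\in J$ and steps $i,\dots,l-1$ are P-steps, then (3.2) and (3.9) give
$$0.9a\sum_{j=i}^{l-1}g_j\le\|P_l-P_i\|\le\|P_i\|+\|P_l\|. \tag{3.10}$$

By a *stretch* we mean a maximal subinterval of $J$ whose steps are all of one type.

**LEMMA 3.2.** *Every stretch has length $O(\log N)$. If the two norms coincide, then $J$ is a single stretch.*

*Proof.* Take a stretch of P-steps, one of the two norms, and a range $[g,2g)$. Consider the indices of the stretch at which (3.8) holds in this norm and $g_k\in[g,2g)$. If $i$ and $l$ are the first and last of them, then (3.10) gives $\sum_{j=i}^{l-1}g_j<(4.4/0.9)g<5g$. So there are at most five such indices. By (3.4), $O(\log N)$ ranges cover all values of $g_k$. This proves the first assertion, the case of Q-steps being symmetric.

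The second assertion holds because a norm cannot be both P-heavy and Q-heavy. □

For the 1- and ∞-norms the type of step can change within $J$. Submultiplicativity restricts how slow the steps can then be, and this is the source of the exponent $1/8$.

**LEMMA 3.3.** *There is an absolute constant $c_0>0$ with the following property. If the norms are the 1- and ∞-norms and $\eta\le c_0N^{-1/4}$, then $J$ has at most three stretches.*

*Proof.* If there are four or more, then $J$ contains a Q-step $k-1$, followed by P-steps $k,\dots,l$, followed by a Q-step $l+1$. One norm, say $\|\cdot\|$, is Q-heavy. The other, $\|\cdot\|'$, is P-heavy. Both are submultiplicative, and $\|X^*\|=\|X\|'$.

In this proof $\lesssim$ and $\asymp$ involve absolute constants only. By (3.9) there are $a,b\le2N$ with $\|Q_j\|\asymp a$ and $\|P_j\|'\asymp b$ on $J$, such that
$$x_j=\|P_j\|/a\le1,\qquad y_j=\|Q_j\|'/b\le1.$$
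By (3.7) and its counterpart,
$$x_j\asymp g_j^2y_j\ \text{ at a P-step},\qquad y_j\asymp g_j^2x_j\ \text{ at a Q-step}. \tag{3.11}$$

We first bound $y_l$. Since step $k-1$ is a Q-step, $y_k\lesssim y_{k-1}+g_{k-1}\lesssim\eta$. By (3.10), (3.11) and (3.4),
$$\sum_{j=k}^{l-1}t_j\lesssim\kappa(x_k+x_l)\lesssim\kappa(g_k^2+g_l^2)\lesssim\eta^2.$$
By (3.3) it follows that $\|Q_l-Q_k\|_2\lesssim\eta^2$, and so $by_l\lesssim\eta b+\eta^2N$. If $\eta b\ge\eta^2N$ then $y_l\lesssim\eta$, and otherwise $by_l\lesssim\eta^2N$. In either case
$$by_l^2\lesssim\eta^2N. \tag{3.12}$$

Next, $x_{l+1}\lesssim x_l+g_l\lesssim g_l$. As step $l+1$ is a Q-step, (3.11) gives $y_{l+1}\lesssim\eta^2g_l$.

Finally, (3.3) implies $g_lv_+=u-\kappa u^2v_+$, that is,
$$g_lQ_{l+1}=P_l-\kappa P_lQ_{l+1}^*P_l.$$
Taking norms, we obtain
$$0.9\,g_la\le ax_l+\kappa a^2x_l^2\,by_{l+1}.$$
Since $x_l\lesssim\eta g_l$, the first term on the right can be absorbed into the left when $c_0$ is small. Using (3.11), (3.4) and (3.12), we find
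$$1\lesssim(\kappa g_l^4)\,\eta^2\,a\,(by_l^2)\lesssim\eta^8N^2\le c_0^8.$$
This is false for sufficiently small $c_0$. □

**3.4. The convergence theorem.** Let $c$ be the constant of Lemma 3.1, and take $m=\lceil(\log N)^{2c+2}\rceil$. Applying that lemma to each norm in turn shows that a run of $m$ slow steps satisfying (3.1) contains an interval $J$, steady for both norms, with $|J|\ge(\log N)^2$.

For the 1- and ∞-norms, choose $\eta=c_0N^{-1/4}$ and $\omega=1/5$. For two equal norms and a given $\delta\in(0,1)$, choose $\eta=N^{-\delta/2}$ and $\omega=\delta/4$. In both cases (3.1) holds for large $N$, while Lemmas 3.2 and 3.3 give $|J|=O(\log N)$. Hence no such run exists, and Lemma 2.2 applies.

The requirement that $N$ be large affects only the constants, since (2.1) remains true when $N$ is increased. This establishes our main result.

**THEOREM 3.4.** *Let $A\in\mathbb C^{n\times n}$ be nonsingular, with unitary polar factor $U$. In each of the following cases the iterates (1.1) satisfy*
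$$\|X_k-U\|_2\le2^{-2^{k-k_0}}\qquad\text{for all }k>k_0.$$

(i) *The parameters are given by (1.2). Then one may take*
$$k_0\le\log_2\log_2(2\kappa_2(A))+Cn^{1/8}(\log n)^c,$$
*where $C$ and $c$ are absolute constants.*

(ii) *The parameters are $\gamma_k=(\|X_k^{-*}\|/\|X_k\|)^{1/2}$, for a norm satisfying (2.1). Then for every $\delta>0$ one may take*
$$k_0\le\log_2\log_2(2\kappa_2(A))+C_\delta N^\delta,$$
*where $C_\delta$ depends only on $\delta$.*

Algorithm Polar reverts to $\gamma_k=1$ near convergence. The theorem remains valid if this is done from any index $k\ge1$ at which $\|X_k-U\|_2\le\frac12$. Each later error is then at most half the square of its predecessor, by [4, (3.8)] and $\|X_k^{-1}\|_2\le1$.

## 4. Sharpness of the exponent.

We prescribe a slowly convergent scalar iteration, and then build a matrix for which (1.2) reproduces it exactly. The notation of § 3 is now discarded.

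Fix $\kappa>1$ and $0<\delta<1/4$. Let $h\to0^+$, and put
$$b=\lceil h^{-1-\delta}\rceil,\qquad K=\lfloor h^{-1+3\delta}\rfloor.$$
Thus $hb\to\infty$ and $hK\to0$. Implied constants depend only on $\kappa$ and $\delta$.

**4.1. The scalar iteration.** Define
$$f_0(x)=x,\qquad f_{k+1}=\frac{hf_k+1/f_k}{1+h},$$
and let $\mathcal F$ be the set of the functions $f_k$ and $1/f_k$ for $0\le k\le K$.

By a *family* we mean a map $f\mapsto V(f)=Yf(\Sigma)Z^T$, where $Y$ and $Z$ are real orthogonal and $\Sigma$ is diagonal with diagonal entries in $[1,\kappa]$. Transposes and direct sums of families are families. We seek a family such that
$$\|V(1/f_k)\|_1\|V(1/f_k)\|_\infty=h^2\,\|V(f_k)\|_1\|V(f_k)\|_\infty\qquad(0\le k\le K). \tag{4.1}$$
Suppose that (4.1) holds, and take $A=V(f_0)$. Since $V(f_k)^{-T}=V(1/f_k)$, induction shows that (1.2) gives $\gamma_kX_k=\sqrt h\,V(f_k)$, and hence
$$X_k=\frac{1+h}{2\sqrt h}\,V(f_k)\qquad(1\le k\le K). \tag{4.2}$$

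We need three properties of the functions $f_k$.

*Approximation.* Put $\rho=h^{-\delta}$. We have $f_kf_{k+1}=(1+hf_k^2)/(1+h)$ and $Kh\rho^2\le h^\delta$. By induction on $k$,
$$f_k(x)=x^{(-1)^k}\big(1+O(kh\rho^2)\big)\qquad(\rho^{-1}\le|x|\le\rho,\ k\le K). \tag{4.3}$$
The same product formula shows that $1/f_{k+2}-1/f_k=O(h)$ on $[1,\kappa]$.

Thus each $f\in\mathcal F$ is odd, analytic and bounded by $2\rho$ on the annulus in (4.3). By Cauchy's estimate, its $j$th Laurent coefficient has modulus at most $2\rho^{1-|j|}$.

Let $\mathcal L_j$ be the space of real odd Laurent polynomials with powers between $-j$ and $j$, and fix an odd integer $r\ge10/\delta$. The truncation $p\in\mathcal L_r$ of $f\in\mathcal F$ has bounded coefficients. The difference $f-p$ and its first two derivatives are $O(h^{10})$ for $\frac12\le|x|\le\kappa$.

Fix $s=3r+1$ distinct nodes $x_1=1,x_2,\dots,x_s$ in $[1,\kappa]$. Evaluation at the nodes is an isomorphism from $\mathcal L_{3r}$ to $\mathbb R^s$, because $x^{3r}p(x)$ is a polynomial of degree at most $3r$ in $x^2$. Hence a real linear functional of norm $O(1)$ on $\mathcal L_{3r}$ has the form $\sum w_ip(x_i)$, with a *weight vector* $w=O(1)$.

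*A two-cycle.* Let $z=\mathrm i(1+2h)^{-1/2}$. Then $f_k(1)=1$ and $f_k(z)=(-1)^kz$. For $\zeta=\pm1$ define
$$\mu_\zeta(f)=f(1)-\zeta zf(z),$$
which is real for real odd $f$. If $\zeta=(-1)^k$, then
$$\mu_\zeta(1/f_k)=0,\quad\mu_{-\zeta}(1/f_k)=2,\quad\mu_\zeta(f_k)=1-z^2\asymp1,\quad\mu_{-\zeta}(f_k)=1+z^2\asymp h. \tag{4.4}$$

*Derivatives at the fixed point.* Let $\lambda=-(1-h)/(1+h)$. The chain rule gives $f_k'(1)=\lambda^k$ and $f_k''(1)=\lambda^{k-1}(1-\lambda^k)$. Therefore
$$(1/f_k)'(1)=-\lambda^k,\qquad(1/f_k)''(1)=(2+\lambda^{-1})\lambda^{2k}-\lambda^{k-1}.$$
Since $2+\lambda^{-1}\to1$, for each $j\le K$ there is a combination $\psi_j(f)$ of $f(1),f'(1),f''(1)$, with bounded coefficients, such that
$$\psi_j(1/f_k)=1-(\lambda^k-\lambda^j)^2\qquad(0\le k\le K). \tag{4.5}$$

**4.2. Families with prescribed row and column sums.** Let $D$ be a diagonal matrix of bounded order with diagonal entries in $[1,\kappa]$. Let $\{l_i\}$ and $\{r_j\}$ be real orthonormal bases, called *left* and *right*. Assign to each basis vector a *level* in $\{0,\dots,L\}$, where $L\le4$. For an integer $\beta\ge2$, define
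$$C_j(f)=\sum_i\beta^{\operatorname{lev}l_i-\operatorname{lev}r_j}\,|l_i^Tf(D)r_j|,\qquad R_i(f)=\sum_j\beta^{\operatorname{lev}r_j-\operatorname{lev}l_i}\,|l_i^Tf(D)r_j|.$$

**LEMMA 4.1.** *There is a family $V$ of order $O(\beta^{2L})$ with the following properties for $f\in\mathcal F$.*

(i) *To each $r_j$ corresponds a nonempty group of columns of $V(f)$ with absolute sums $C_j(f)+O(1)$. If $r_j$ has level 0, the group is a single column with absolute sum exactly $C_j(f)$.*

(ii) *To each $l_i$ corresponds a nonempty group of rows with absolute sums $R_i(f)+O(1)$.*

(iii) *All other rows and columns have absolute sums $O(\beta)$.*

*Proof.* Start with $B(f)=(l_i^Tf(D)r_j)$, whose rows and columns inherit levels. Suppose that row $i$ has level $p$ and column $i$ has level $q\ne p$. Let $q=q_0,q_1,\dots,q_m=p$ be the consecutive integers leading from $q$ to $p$. Append to $B(f)$ the $m$ diagonal $1\times1$ blocks $f(1)$, with row and column levels $(q_0,q_1),\dots,(q_{m-1},q_m)$.

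When this has been done for every $i$, the rows and the columns have the same multiset of levels. Permute the columns so that row $i$ and column $i$ have a common level $\ell_i$.

Let $e_i$ be the unit vector with $\beta^{2\ell_i}$ entries, all equal to $\beta^{-\ell_i}$. Let $E$ be the block diagonal matrix with blocks $e_i$. Its columns are orthonormal, so
$$V(f)=EB(f)E^T+f(1)(I-EE^T)$$
is a family. The block $B_{ij}e_ie_j^T$ has absolute column sums $\beta^{\ell_i-\ell_j}|B_{ij}|$ and absolute row sums $\beta^{\ell_j-\ell_i}|B_{ij}|$. The rows and columns of $I-EE^T$ have absolute sums at most 2, and those of level 0 vanish. As $f(1)=1$, the assertions follow. □

**4.3. The main block.** Fix $\zeta=\pm1$, and let $w$ be the weight vector of $\mu_\zeta$. Put $D=\operatorname{diag}(x_1,\dots,x_s,x_1,\dots,x_s)$. Let $e$ and $d$ be the unit vectors in the directions $(\mathbf 1,0)$ and $(w,\mathbf 1)$, where $\mathbf 1\in\mathbb R^s$ is the vector of ones. Then
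$$d^Tp(D)e=c_\zeta\,\mu_\zeta(p)\qquad(p\in\mathcal L_{3r}),\qquad c_\zeta\asymp1.$$
Also, $\|p(D)e\|_2$ and $\|p(D)d\|_2$ are both comparable with the norm of the coefficient vector of $p$.

Let $\mathcal E=\{p\in\mathcal L_r:\mu_\zeta(p)=0\}$. Then $\mathcal E(D)e\perp d$ and $\mathcal E(D)d\perp e$. We may therefore choose the bases as follows.

- The left basis consists of $d$ at level 4, a basis of $\mathcal E(D)e$ at level 1, and the remaining vectors at level 2.
- The right basis consists of $e$ at level 0, a basis of $\mathcal E(D)d$ at level 3, and the remaining vectors at level 2.

Let $p\in\mathcal L_r$ have bounded coefficients. All entries $l_i^Tp(D)r_j$ are $O(1)$. The pairs of (left, right) levels that differ by more than one are $(4,0)$, $(4,2)$, $(2,0)$ and $(1,3)$.

The entry of type $(4,0)$ is $c_\zeta\mu_\zeta(p)$.

The entries of types $(4,2)$ and $(2,0)$ vanish if $p\in\mathcal E$. Since $\mu_+(x)\asymp1$ and $\mu_-(1/x)=2$, any $p\in\mathcal L_r$ is within $O(|\mu_\zeta(p)|)$ of $\mathcal E$. These entries are therefore $O(|\mu_\zeta(p)|)$.

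An entry of type $(1,3)$ equals $c_\zeta\mu_\zeta(q_1pq_2)$, where $q_1,q_2\in\mathcal E$ have bounded coefficients. We have $q_i(z)=\zeta q_i(1)/z$ and $z^{-2}=-(1+2h)$. Hence the entry is
$$c_\zeta\,q_1(1)q_2(1)\big(p(1)+(1+2h)\zeta zp(z)\big)=O(|\mu_{-\zeta}(p)|+h).$$

Let $M_\zeta$ be the family supplied by Lemma 4.1 with $\beta=b$. Apply these estimates to the truncation of $f\in\mathcal F$. Since $b^4h^{10}=o(1)$ and $b\le hb^2$,
$$\|M_\zeta(f)\|_1=c_\zeta b^4|\mu_\zeta(f)|+O\big(b^2(|\mu_\zeta(f)|+h)\big),\qquad\|M_\zeta(f)\|_\infty=O\big(b^2(|\mu_{-\zeta}(f)|+h)\big).$$

Write $\|\cdot\|_+=\|\cdot\|_1$ and $\|\cdot\|_-=\|\cdot\|_\infty$. The family $M=M_+\oplus M_-^T$ has order $O(b^8)$, and for both signs
$$\|M(f)\|_\zeta=c_\zeta b^4|\mu_\zeta(f)|+O\big(b^2(|\mu_\zeta(f)|+h)\big)\qquad(f\in\mathcal F). \tag{4.6}$$
For $\zeta=(-1)^k$, (4.4) now gives
$$\|M(f_k)\|_\zeta\asymp b^4,\quad\|M(f_k)\|_{-\zeta}\asymp hb^4,\quad\|M(1/f_k)\|_{-\zeta}\asymp b^4,\quad\|M(1/f_k)\|_\zeta=O(hb^2). \tag{4.7}$$
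To obtain (4.1) we must raise the last of these norms, without altering the other three, to exactly
$$F_k=\frac{h^2\,\|M(f_k)\|_\zeta\,\|M(f_k)\|_{-\zeta}}{\|M(1/f_k)\|_{-\zeta}}=\tfrac12c_\zeta h^2b^4(1-z^4)\big(1+O(b^{-2})\big).$$
Put $F=\max_kF_k$. Then $F_k\asymp F\asymp h^3b^4$. Because $hb\to\infty$,
$$hF\to\infty,\qquad hb^2=o(F),\qquad F_k-F_j=o(h^2F)\quad\text{if }k\equiv j\pmod2. \tag{4.8}$$

**4.4. The correcting blocks.** For each $j=0,\dots,K$ we construct a family $G_j$ of order $O(F^2)$ such that
$$\|G_j(f)\|_1=O(F),\qquad\|G_j(f)\|_\infty=O(F^{1/2})\qquad(f\in\mathcal F), \tag{4.9}$$
$$\|G_j(1/f_j)\|_1=F_j,\qquad\|G_j(1/f_k)\|_1\le F_k\quad\text{if }k\le K,\ k\equiv j\pmod2. \tag{4.10}$$

Let $w$ now be the weight vector of $\psi_j$. Choose a constant $t_0>0$, independent of $j$ and $h$, with $t_0^2s\|w\|_2^2\le\frac12$. For $0\le t\le t_0$ put
$$D=\operatorname{diag}(x_1,\dots,x_s,1),\qquad e=s^{-1/2}(\mathbf 1,0),\qquad d=\left(t\sqrt s\,w,\ (1-t^2s\|w\|_2^2)^{1/2}\right).$$
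Obtain the left basis by applying the Gram–Schmidt process to $d$ and the first $s$ coordinate vectors. It depends continuously on $t$. Give $d$ level 2 and the other left vectors level 0. Complete $e$ to a right basis, with $e$ at level 0 and the other vectors at level 1.

Apply Lemma 4.1 with $\beta=\lceil(2F/t_0)^{1/2}\rceil$. All absolute row and column sums are $O(\beta)$, except for that of the column corresponding to $e$, which is
$$S_t(f)=\beta^2t\,\Big|\sum_iw_if(x_i)\Big|+T_t(f),\qquad T_t(f)=\sum_{l_i\ne d}|l_i^Tf(D)e|=O(1).$$
This gives (4.9).

For $f\in\mathcal F$ we have $\sum w_if(x_i)=\psi_j(f)+O(h^{10})$. Hence, by (4.5), $S_0(1/f_j)<F_j<S_{t_0}(1/f_j)$. Choose $t$ so that $S_t(1/f_j)=F_j$. Then $\beta^2t\asymp F$.

Now let $k\ne j$ have the same parity as $j$. Since $hK\to0$,
$$h|k-j|\le|\lambda^k-\lambda^j|=o(1).$$
Also $T_t(1/f_k)-T_t(1/f_j)=O(h|k-j|)$, by the remark following (4.3). Using (4.5) and (4.8), we obtain, for a constant $c_1>0$,
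$$S_t(1/f_k)\le F_j-\tfrac12\beta^2t\,h^2(k-j)^2+O(h|k-j|)\le F_j-c_1h^2F\le F_k.$$
This proves (4.10).

**4.5. The lower bound.** Given a large $n$, take $h=n^{-1/(8+9\delta)}$. Then $K\ge n^{1/8-\delta}$. The families constructed above have total order $O(b^8+KF^2)=O(b^8)=o(n)$. Define the $n\times n$ family
$$V(f)=M(f)\ \oplus\bigoplus_{j\text{ even}}G_j(f)\ \oplus\bigoplus_{j\text{ odd}}G_j(f)^T\ \oplus\ f(\kappa)I,$$
where the last block makes up the order.

Let $\zeta=(-1)^k$. The first three norms in (4.7) are of larger order than $F$. By (4.9), they are unchanged when $M$ is replaced by $V$. By (4.7)–(4.10), $\|V(1/f_k)\|_\zeta=F_k$. Thus (4.1) holds, and the iterates for $A=V(f_0)$ are given by (4.2).

The singular values of $A$ lie in $[1,\kappa]$ and include both endpoints. By (4.3), $\kappa_2(X_k)\ge\kappa-o(1)$ for $k\le K$. For $1\le k\le K$ the matrix $X_k$ has the singular value $(1+h)/(2\sqrt h)$, which tends to infinity.

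Finally, by (4.7), $\|X_0\|_1\asymp b^4$, while $\|X_k\|_1\asymp h^{1/2}b^4$ for odd $k$ and $\|X_k\|_1\asymp h^{-1/2}b^4$ for even $k\ge2$. Consecutive 1-norms are therefore large and of different orders. These observations yield the following result.

**THEOREM 4.2.** *Let $\kappa>1$ and $0<\delta<1/8$. For every sufficiently large $n$ there is a matrix $A\in\mathbb R^{n\times n}$, with $\sigma_n(A)=1$ and $\sigma_1(A)=\kappa$, for which the iteration (1.1), (1.2) satisfies*
$$\|X_k-U\|_2\ge1,\qquad\kappa_2(X_k)\ge\tfrac12(1+\kappa),$$
$$\|X_k-X_{k-1}\|_1\ge\tfrac12\max\{1,\|X_k\|_1,\|X_{k-1}\|_1\}$$
*for all $1\le k\le n^{1/8-\delta}$.*

The second inequality shows that rescaling $X_k$ would not remove the error. The third shows that neither the stopping test [4, (3.17)] nor the test $\|X_k-X_{k-1}\|_1\le.01$, used in [4, § 7] to end the acceleration, is met. The lower bound therefore applies to Algorithm Polar with these tests included.

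## 5. Consequences and relation to other scalings.

**5.1. Hermitian matrices.** If $A$ is Hermitian then so is every iterate, and the 1- and ∞-norms agree on the iterates and their inverses. Part (ii) of Theorem 3.4 then applies to (1.2) itself, and the dimension term is $O(n^\delta)$ for every $\delta>0$. This covers the application to indefinite Hessians in [4, § 6.3].

**5.2. The arithmetic mean.** The function $(\|X\|_1\|X\|_\infty)^{1/2}$ is not a norm, but $\frac12(\|X\|_1+\|X\|_\infty)$ is. The parameters
$$\gamma_k=\left(\frac{\|X_k^{-1}\|_1+\|X_k^{-1}\|_\infty}{\|X_k\|_1+\|X_k\|_\infty}\right)^{1/2} \tag{5.1}$$
use the same four quantities as (1.2). By Theorem 3.4(ii), they give a dimension term $O(n^\delta)$ for every $\delta>0$ and every nonsingular $A$.

**5.3. Other choices.** Suppose that $\nu$ in (2.2) is a unitarily invariant norm, such as the Frobenius norm of [2], [6]. Then $1/\sigma_1\le\gamma_k\le1/\sigma_n$, so $h_k=1$, and Lemma 2.2 gives a dimension term $O(\log n)$. The parameters of Byers and Xu [1] involve $n$ only through the initial singular value bounds. Theorem 4.2 shows that (1.2) is asymptotically worse than both of these choices in the worst case.

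It can also be worse than no acceleration. For the matrices of Theorem 4.2 with $\kappa=2$, the iteration with $\gamma_k=1$ has error $O(3^{-2^k})$, uniformly in $n$, by [4, (3.10)].

## 6. Conclusions.

Theorem 3.4 replaces (1.3) by a bound that tends to zero with order two and has the best possible power of $n$. For fixed $\kappa>1$ and $\varepsilon<\min\{1,\kappa-1\}$, the largest number of steps that (1.1), (1.2) needs to attain error $\varepsilon$, over all $n\times n$ matrices of condition number $\kappa$, is
$$n^{1/8+o(1)}.$$
The polynomial growth is caused by the geometric mean in (1.2), and it disappears with the choice (5.1).

These results are asymptotic. The matrices of § 4 are very large and highly structured, so they do not conflict with the good performance of Algorithm Polar in practice. We have not determined the factor $n^{o(1)}$, nor whether the bound in Theorem 3.4(ii) can be reduced to a power of $\log N$.
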